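# Information Peaks Along Learning Trajectories: Trading Compression for Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a network pass through an uncompressed representation on its way to a compressed one? For sparse parity we prove that it must, unless individual examples stand out in its gradients. We study learners that receive noisy gradients on fresh minibatches, with no restriction on depth, width, initialisation or optimiser. Our main technical result bounds what a minibatch gradient reveals in terms of the forward representation and a faint noisy copy of each input.

It follows that learning a $k$-sparse parity in $D$ dimensions requires
$$\sum_t B_t\Big(\frac{1+I_t}{D}+\gamma\Big)^{k-1}=\Omega_k(1).$$
Here $B_t$ is the batch size, $I_t$ is the information that the first hidden layer carries about the input, and $\gamma$ measures one example against the gradient noise. Both terms have the optimal exponent. For clipped gradients and $N$ examples we determine the least possible peak of $I_t$ up to logarithmic factors. It is $D/N^{1/k}$ below $N=D^{k/2}$, and drops discontinuously to $D/N^{1/(k-1)}$ above. The final predictor needs only $\log(k+1)$ nats. When $k$ is proportional to $D$, avoiding a peak of $\Omega(D)$ nats costs exponentially many examples. We also determine the depth-independent trade-off between effective width and sample size.

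## 1 Introduction

Information-plane studies follow the mutual information between the input and a hidden layer during training. They often report that it rises and then falls [1], although the fall is not universal [2, 3]. The rise is a puzzle of its own. A binary label is worth one bit, so a layer that holds many bits about the input mostly holds bits that prediction will not use. Could a better optimiser avoid acquiring them?

Singh, De Llanza and Buckley [4] proposed that this transient complexity is what makes an unknown target discoverable. For two-layer networks with an adversarial gradient oracle, they bound the effective width of the *initial* representation. Their law for whole trajectories is a hypothesis, supported by experiments. They leave open whether such a law governs gradients computed from samples, and what happens in deep networks.

We prove a law for whole trajectories, for sampled gradients and at every depth. It is stated in terms of information itself, and its exponents are optimal.

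### 1.1 Modelling Approach

The network sees $x\in\mathbb R^D$ through a first hidden layer $Z$, which may be stochastic. Anything may follow this layer. Backpropagation gives the first-layer gradient $\sum_i\delta_ix_i^\top$. The errors $\delta_i\in\mathbb R^P$, and the gradients of all other parameters, are functions of the pairs $(Z_i,y_i)$. One can take $Z$ to be the pre-activations or, for tanh and ReLU, the activations.

Add Gaussian noise of covariance $\Sigma$ to each column of the first-layer gradient, and put $g_i=\Sigma^{-1/2}\delta_i$. This leads to the following model.

In each of a bounded number of rounds, the learner uses its past observations and private randomness to choose a batch size $B$, a channel $x\mapsto Z$, and a rule computing $g_1,\dots,g_B$ from $(Z_i,y_i)_{i\le B}$. On $B$ fresh examples it observes
$$O=\Big((Z_i,y_i)_{i\le B},\quad G=\sum_{i\le B}g_ix_i^\top+\Xi\Big),$$
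where $\Xi$ has independent standard Gaussian entries. Fix $\gamma\ge0$ and $\kappa\ge1$. The round is **admissible** if
$$\max_i\|g_i\|^2\le\gamma,\qquad\sum_ig_ig_i^\top\preceq\kappa\,\mathrm{Id}.$$

The choice $\kappa=1$ asks only that the added noise be as large as the minibatch's own sampling fluctuations. If the errors are spread evenly over the batch, then $\gamma\lesssim\kappa P/B$. Memory and computation are unlimited, and the later layers need no noise at all.

### 1.2 Summary of Results

Let $x$ be uniform on $\{\pm1\}^D$ and let $y=\chi_S(x)=\prod_{d\in S}x_d$. The support $S$ is uniform among the $M=\binom Dk$ sets of size $k\ge2$. Write $I_t$ for the information in the layer used in round $t$ (Definition 1).

**Cumulative information bound.** Every successful admissible learner satisfies (Theorem 3)
$$\boxed{\ \kappa\sum_tB_t\Big[66\Big(\gamma+\frac{k+I_t}{D}\Big)\Big]^{k-1}=\Omega(1).\ }$$
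This holds for all $k$ and $D$, with an absolute constant.

**Critical peak information.** Call a learner *clipped* if $g_i=g(Z_i,y_i)$ with $\|g\|^2\le1/D$. Each example's gradient is then at most one noise standard deviation long, as in private SGD [5]. For such learners we take $\gamma=1/D$ and $\kappa=1$. With $k\ge3$ fixed and $N=D^\alpha$ examples, the least achievable value of $\max_tI_t$ is (Theorem 7)
$$\boxed{\ I_{\rm critical}(N)=\begin{cases}\widetilde\Theta\big(D/N^{1/k}\big),&0<\alpha<k/2,\\[2pt]\widetilde\Theta\big(D/N^{1/(k-1)}\big),&k/2<\alpha<k-1,\\[2pt]\widetilde O(1),&\alpha\ge k-1.\end{cases}\ }\tag{1}$$
For networks with noisy pre-activations, the same holds for Shannon mutual information (Corollary 8).

**Effective width at any depth.** For two-layer networks, [4] predicts the frontier $NR\approx D^{k-1}$, where $R$ is effective width. Once depth is unrestricted, the frontier for clipped learners with $k/2<\alpha<k-1$ is (Corollary 9)
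$$\boxed{\ NR^{k-1}=\widetilde\Theta(D^{k-1}).\ }$$

### 1.3 Interpretation in the Information Plane

Once $S$ is known, the single pre-activation $\sum_{d\in S}x_d$ determines the label, and it carries at most $\log(k+1)$ nats. Consider a successful clipped run that starts from an uninformative layer and ends with this one. If $\alpha<k-1$, it must pass through a layer holding polynomially many nats. At most $\log2$ of them concern the label.

Enforcing the final level of compression throughout training therefore raises the sample cost from $O_k(\log D)$ to $\Omega_k(D^{k-1})$. The jump in (1) marks the sample size at which the first-layer gradient becomes useful. Below it, the learner does equally well by ignoring $G$.

### 1.4 Related Work

**Gradient learning of parities.** Barak et al. [6] identified the Fourier gap through which gradients reveal a sparse parity. Edelman et al. [7] traded width against data using sparse initialisation, with a statistical-query lower bound in terms of parameter count. Our two-layer constructions adapt the pooled neurons of [4], choosing the pools so that the weight matrix has low rank.

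**Sampled gradients.** Sufficiently precise minibatch gradients can simulate any sample-based learner, while sufficiently coarse ones reduce to statistical queries [8]. Some condition like admissibility is therefore unavoidable. Barzilai and Shamir [9] prove lower bounds for vanilla SGD without added noise by tracking the row space of the first layer. They assume standard initialisation, a bounded step size and a bounded gradient condition number, and their general bound depends on raw width. Ours allows every optimiser and every width, in return for admissibility.

**Information constraints.** Steinhardt, Valiant and Wager [10] showed that parities are hard when only a few bits are extracted from each example. Dudeja and Hsu [11] used communication bounds to explain why some estimators need large memory. Such bounds do not directly constrain a hidden layer, because backpropagation reads the input again after that layer has compressed it. Proposition 2 handles this second access. The $\sqrt M$ barrier in Theorem 6 appears, without a forward channel, in the shuffle-privacy bounds of Cheu and Ullman [12]. Kawaguchi et al. [13] show that low information helps generalisation, whereas we quantify its cost for discovery.

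**Techniques.** Projecting scores goes back to Stam [14]. Step 3 of Appendix B is a variance form of the Gaussian Brascamp–Lieb inequality (see [15]). Lemma 11 is a form of Hellinger subadditivity [16]. Lemma 12 is a moment version of the level-$k$ inequality, used in one-way communication by Gavinsky et al. [17].

## 2 Main Results

We measure a representation by a moment of its description length. Logarithms are natural, and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

**Definition 1 (Representation information).** For a channel $p(\cdot\mid x)$, let
$$\mathcal I_k(Z)=\inf_q\Big\|\log_+\frac{dp(\cdot\mid x)}{dq}(Z)\Big\|_{L^k},$$
where $q$ ranges over probability measures. We write $I_t$ for the value of $\mathcal I_k$ in round $t$.

This quantity is at least the Shannon information $I(x;Z)$. If $Z$ is a randomised function of a $K$-valued function of $x$, then $\mathcal I_k(Z)\le\log K$: take $q$ to be the uniform mixture of the $K$ conditional laws.

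For general channels a higher moment is necessary. A channel that reveals $x$ with probability $1/D$, and is otherwise blank, has $I(x;Z)=\log2$. Yet it exposes $S$ after $O(kD\log D)$ examples.

### 2.1 A Forward–Backward Information Transfer

Let $V_\eta=(Z,y,\sqrt\eta\,x+\xi)$, with $\xi$ standard Gaussian. This is the forward view of one example, together with a faint copy of its input.

**Proposition 2 (Information transfer).** Let $\mu_0,\mu_1$ be any two laws of $(x,y)$, and consider a round that is always admissible. For every positive $\eta\ge\gamma$,
$$H^2\big(\mu_1^{O},\mu_0^{O}\big)\le\frac{\pi^2}{4}\,B\Big(1+\frac\kappa\eta\Big)H^2\big(\mu_1^{V_\eta},\mu_0^{V_\eta}\big),$$
where the superscripts denote induced laws.

Replacing one example at a time would give a factor $B^2$. The proof instead shows that only about $\kappa/\eta$ examples can add coherently against the shared noise. Nothing is assumed about the task or the input distribution.

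### 2.2 Cumulative Information

**Theorem 3 (Information–sample law).** Let $2\le k\le D$, and define
$$\mathcal C=\kappa\sum_tB_t\Big[66\Big(\gamma+\frac{k+I_t}D\Big)\Big]^{k-1}.$$
For every learner with output $\widehat S$ and every $\varepsilon>0$,
$$\Pr\big[\widehat S=S,\ \text{all rounds are admissible},\ \mathcal C\le\varepsilon\big]\le\frac1M+10\,\varepsilon^{1/3}.$$
If success instead means producing $f$ with $\|f\|_2\le1$ and $|\mathbb Ef\chi_S|\ge\rho$, the bound holds with $1/(\rho^2M)$ in place of $1/M$.

The cost $\mathcal C$ is evaluated along the realised trajectory. Making the bracket at most $1/2$ gives the next result.

**Corollary 4 (Exponential cost of compression).** Let $k=\lfloor D/400\rfloor$ and $\gamma\le1/400$. An admissible learner that keeps $I_t\le D/400$ needs $2^{\Omega(D)}/\kappa$ examples to succeed with probability $2/3$.

In contrast, the final predictor needs $O(\log D)$ nats. With $Z=x$, Gaussian elimination succeeds from $O(D)$ examples.

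The dependence on $\gamma$ cannot be improved.

**Proposition 5 (Learning from exposed examples).** Fix $k$, and let $0<\gamma\le1$ and $\kappa=1$. An admissible learner with constant $Z$ finds $S$ with probability $1-o(1)$ from $O_k(\gamma^{1-k}\log D)$ examples.

Thus, for $\alpha<k-1$ and up to a logarithmic factor in $\gamma$, a polynomial peak is necessary exactly when $\gamma\ll N^{-1/(k-1)}$.

### 2.3 Critical Peak Information

With few examples, clipped learners obey a stronger law.

**Theorem 6 (Small-sample law).** There is an absolute constant $C$ such that every clipped learner satisfies
$$\Pr\Big[\widehat S=S,\ \ \sum_tB_t\Big(\Big[\frac{66(k+I_t)}D\Big]^k+\frac1{\sqrt M}\Big)\le\varepsilon\Big]\le\frac1M+C\varepsilon^{1/3}.$$

Consider clipped learners that use at most $N$ examples and always have $I_t\le I$. Let $I_{\rm critical}(N)$ be the infimum of those $I$ for which some such learner, with probability at least $2/3$, finds $S$ with all rounds admissible.

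**Theorem 7 (Phase diagram).** Fix $k\ge3$ and $\alpha>0$ with $\alpha\ne k/2$. For $N=D^\alpha$, equation (1) holds as $D\to\infty$.

The upper bounds divide the coordinates into $r$ blocks and use a first layer that sees only the block sums. Above the jump, one first-layer gradient of a two-layer tanh network reveals $S$. Below it, the readout gradient locates $S$ within $k$ blocks, and one further round finishes.

### 2.4 Shannon Information, Effective Width and Exact Gradients

Throughout this subsection $k$ is fixed and $D$ is large.

**Corollary 8 (Shannon information).** If $Z=Wx+\epsilon$ with $\epsilon$ standard Gaussian, then
$$I(x;Z)\le\mathcal I_k(Z)\le\big(5+\log(1+\|W\|_{\rm op}^2)\big)\,I(x;Z)+5k.$$
For learners restricted to such layers with $\|W\|_{\rm op}\le D^k$, Theorem 7 holds with $I(x;Z)$ in place of $\mathcal I_k(Z)$.

Next consider a deterministic network of any depth with first layer $h(x)=\tanh(Wx+b)$. The learner uses at most $N$ examples. It observes only $\sum_i\Phi(h(x_i),x_i,y_i)$ plus standard Gaussian noise, where
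$$\Phi=\big(g(h,y)x^\top,\ \tilde g(h,y)\big)$$
is the whitened gradient of all layers. Assume that $\Phi$ is $\Lambda$-Lipschitz in $h\in[-1,1]^P$, from $\ell_\infty$ to $\ell_2$, with $\Lambda\ge1$.

Let $R_t$ be the least dimension of a function space that approximates every first-layer activity within $\delta=1/(20\Lambda N)$, uniformly on the cube. The variation norm dominates the uniform norm, so $R_t$ is at most the effective width of [4] at resolution $\delta/2$.

**Corollary 9 (Effective width at any depth).** There is $c_k>0$ such that, with probability at most $1/2$, this learner finds $S$ with all rounds admissible and
$$\kappa\sum_tB_t\Big(\gamma+\frac{(1+R_t)\log(2\Lambda N)}D\Big)^{k-1}\le c_k.$$
Conversely, let $k/2<\alpha<k-1$. There is a tanh network with $k-1$ hidden layers, each of effective width $\widetilde O(D/N^{1/(k-1)})$, for which one clipped gradient on $N=D^\alpha$ examples reveals $S$ with probability $1-o(1)$. For this network $\Lambda$ is polynomial in $D$.

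Finally, the noise may come from the data alone. Suppose the input is $\tilde x=x+s\zeta$, with $s>0$ fixed and $\zeta$ standard Gaussian, and the label is still $\chi_S(x)$. A deterministic network accesses $\tilde x$ through $W_t\tilde x$ and receives exact gradients. Let $\Delta$ be the matrix with rows $\delta_i^\top$. The *leverages* of the batch are the diagonal entries of the orthogonal projector onto the column space of $\Delta$. Their average is at most $P/B$.

**Corollary 10 (Exact gradients).** There is $c_{k,s}>0$ such that, for every optimiser and every $\lambda>0$,
$$\Pr\Big[\widehat S=S,\ \text{all leverages}\le\lambda,\ \sum_tB_t\Big(\lambda+\frac{1+\operatorname{rank}W_t}D\Big)^{k-1}\le c_{k,s}\Big]\le\frac12.$$

## 3 Discussion

A learner has two routes to the input: forward through its representation, and backward through examples that stand out in its gradient. Theorem 3 measures both on one scale, as $I_t/D$ and $\gamma$. When the backward route is closed, discovery has to be paid for with information in the hidden layer or with examples.

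### 3.1 Limitations and Future Directions

**Optimisation dynamics.** The lower bounds cover all optimisers, but the upper bounds use designed initialisations and decode the feedback directly. We do not show that ordinary SGD attains the frontier. We prove that the rise in information is necessary and that the fall is possible, not that the fall is necessary.

**Scope.** Examples are used once, and only the first layer is constrained. Data reuse would need a different argument. The exact peak at $\alpha=k/2$, and for intermediate values of $\gamma$, remains open.

### 3.2 Conclusion

For sparse parity, a sample-efficient learner with clipped gradients must hold far more information about its input than its final predictor needs. No choice of depth, width or optimiser removes this excess, and equation (1) gives its size.

## Appendix A. Preliminaries

We write $\mathcal N$ for a standard normal variable and $\operatorname{avg}_S$ for the average over supports. Total variation distance is at most $H$. We use three standard facts.

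- **(F1)** If $\mathbb Ee^U\le1$, then $\Pr(U>t)\le e^{-t}$, and so $\|U_+\|_k\le k$.
- **(F2)** A polynomial $p$ of degree $k$ on the cube satisfies $\|p\|_q\le(q-1)^{k/2}\|p\|_2$ for $q\ge2$ [18, Theorem 9.21].
- **(F3)** Let $X_i$ be independent positive semidefinite $P\times P$ matrices with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i\|\le m$. Then $\Pr(\|\sum_iX_i\|\ge2m)\le P(e/4)^{m/R}$ [19].

**Lemma 11 (Adaptive rounds).** Let $\mathbb P_1,\mathbb P_0$ be the laws of a learner's transcript under two data distributions. Let $h_t$ be the Hellinger distance between the two conditional laws of round $t$, given the past. For every event $A$ and $0<u\le1$,
$$\mathbb P_1(A)\le\mathbb P_0(A)+u^{-1}\,\mathbb E_0\sum_th_t^2+\sqrt u.$$

*Proof.* Halt just before the first round that would take $\sum h_t^2$ above $u$. Let $p_t,q_t$ be the conditional densities of the executed rounds. Integrating backwards in $t$ gives
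$$\int\prod_t\frac{\sqrt{p_tq_t}}{1-h_t^2/2}=1.$$
On every path, $\prod_t(1-h_t^2/2)\ge1-u/2$. The halted transcripts therefore have affinity at least $1-u/2$, and total variation distance at most $\sqrt u$. Apply this to the event "halted early, or $A$". Markov's inequality bounds the $\mathbb P_0$-probability of halting early. ∎

## Appendix B. Information Transfer

*Proof of Proposition 2.*

**Step 1: padding.** Append $B$ coordinates to the vectors $g_i$, placing $\sqrt{\eta-\|g_i\|^2}$ in the $i$th new coordinate of $g_i$ and zero in the others. Append $B$ Gaussian rows to $\Xi$. The new observation contains the old one, so it suffices to treat it. Now $g_i=\sqrt\eta\,e_i$ for unit vectors $e_i$. Their Gram matrix $K$ satisfies
$$K\preceq\lambda\,\mathrm{Id},\qquad\lambda=1+\kappa/\eta.$$

**Step 2: the score.** Let $\mu_\theta=(1-\theta)\mu_0+\theta\mu_1$ for $0<\theta<1$, and take expectations under $\mu_\theta$. The function $r=d(\mu_1-\mu_0)/d\mu_\theta$ is bounded and has mean zero. The score of $O$ with respect to $\theta$ is $\mathbb E[\sum_ir(x_i,y_i)\mid O]$. Define
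$$\omega(V_\eta)=\mathbb E[r\mid V_\eta],\qquad\xi_i=\Xi^\top e_i,\qquad\omega_i=\omega(Z_i,y_i,\sqrt\eta\,x_i+\xi_i).$$

Let $\mathcal F$ be generated by all the pairs $(Z_j,y_j)$. Given $\mathcal F$, the $e_j$ are fixed and the $x_j$ are independent. Each $\xi_i$ is standard Gaussian and independent of the inputs.

Suppose we also know $(x_j)_{j\ne i}$. Then $G$ is equivalent to the pair consisting of $\sqrt\eta\,x_i+\xi_i$ and $(\mathrm{Id}-e_ie_i^\top)\Xi$. The second member is independent of $(x_i,\xi_i)$. Hence
$$\mathbb E\big[r(x_i,y_i)\mid\mathcal F,(x_j)_{j\ne i},G\big]=\omega_i.\tag{2}$$
So the score equals $\mathbb E[\sum_i\omega_i\mid O]$. The Fisher information $J(\theta)$ of $O$ is therefore at most $\mathbb E(\sum_i\omega_i)^2$.

**Step 3: the shared noise.** Put $\bar\omega_i=\mathbb E[\omega_i\mid\mathcal F,\Xi]$. Given $(\mathcal F,\Xi)$ the $\omega_i$ are independent, so
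$$\mathbb E\Big(\sum_i\omega_i\Big)^2=B\,\mathbb E(\omega_1-\bar\omega_1)^2+\mathbb E\Big(\sum_i\bar\omega_i\Big)^2.$$
Each $\bar\omega_i$ is the same function of $(Z_i,y_i,\xi_i)$. Expand it in orthonormal Hermite polynomials as $\sum_\nu w_\nu(Z_i,y_i)\,\mathrm{He}_\nu(\xi_i)$. Given $\mathcal F$, the vectors $\xi_i$ and $\xi_j$ have cross-covariance $K_{ij}\mathrm{Id}$. Thus
$$\mathbb E\Big[\Big(\sum_i\bar\omega_i\Big)^2\,\Big|\,\mathcal F\Big]=\sum_\nu\sum_{i,j}K_{ij}^{|\nu|}\,w_\nu(Z_i,y_i)\,w_\nu(Z_j,y_j).$$

The variables $w_0(Z_i,y_i)$ are independent and centred, so the term $\nu=0$ has expectation $B\,\mathbb Ew_0^2$. For $\ell\ge1$, Schur's product theorem gives $(\lambda\mathrm{Id}-K)\circ K^{\circ(\ell-1)}\succeq0$, which says $K^{\circ\ell}\preceq\lambda\mathrm{Id}$. Each remaining term therefore has expectation at most $\lambda B\,\mathbb Ew_\nu^2$. Summing,
$$J(\theta)\le\lambda B\,\mathbb E\omega^2.$$

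**Step 4: integration.** Let $p_\theta$ be the density of $V_\eta$. By Cauchy–Schwarz, $(\sqrt{p_1}+\sqrt{p_0})^2\le p_\theta/(\theta(1-\theta))$. Hence
$$\mathbb E\omega^2=\int\frac{(p_1-p_0)^2}{p_\theta}\le\frac{H^2(p_1,p_0)}{\theta(1-\theta)}.$$
The density of $O$ is a polynomial in $\theta$, and the derivative of its square root has $L^2$ norm $\frac12\sqrt{J(\theta)}$. Minkowski's inequality gives
$$H(\mu_1^O,\mu_0^O)\le\frac12\int_0^1\sqrt{J(\theta)}\,d\theta\le\frac\pi2\sqrt{\lambda B}\,H(p_1,p_0).\qquad∎$$

## Appendix C. Lower Bounds on Information

Let $\mu_S$ be the law of a parity example. Under $\mu_0$, the label is a uniform sign independent of $x$. Thus $d\mu_S/d\mu_0=1+y\chi_S(x)$.

### C.1 Forward Visibility

Define $v_S(\eta)=\mathbb E\big(\mathbb E[\chi_S\mid Z,\sqrt\eta\,x+\xi]\big)^2$.

**Lemma 12.** For every channel,
$$\operatorname{avg}_Sv_S(\eta)\le\Big(\frac{11\,(\mathcal I_k(Z)+\eta D+3k)}D\Big)^k.$$

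*Proof.* Let $p$ have degree $k$ and $\|p\|_2=1$, and put $U=k|p|^{2/k}/(4e)$. For $j\le k$, Jensen's inequality gives $\mathbb EU^j\le(k/(4e))^j$. For $j>k$, (F2) with $q=2j/k$ gives $\mathbb EU^j\le(j/(2e))^j\le2^{-j}j!$. Hence
$$\mathbb Ee^U\le e^{k/(4e)}+\tfrac12\le e^k.\tag{3}$$

Write $Y=(Z,\sqrt\eta\,x+\xi)$. Let $\iota$ be the log density of $Y$ given $x$, relative to $q\otimes N(0,\mathrm{Id})$, where $q$ is a reference law for $Z$. The Gaussian factor contributes an $N(\eta D/2,\eta D)$ variable, whose $L^k$ norm is at most $\eta D/2+\sqrt{k\eta D}\le\eta D+k/2$. So we may choose $q$ with
$$\|\iota_+\|_k\le\mathcal I_k(Z)+\eta D+k.$$

Let $p_Y$ be a unit-norm polynomial $\sum_Sc_S\chi_S$ with $c_S$ proportional to $\mathbb E[\chi_S\mid Y]$, chosen arbitrarily if these all vanish. Then
$$\sum_Sv_S(\eta)=\mathbb E\big(\mathbb E[p_Y(x)\mid Y]\big)^2\le\mathbb E\,p_Y(x)^2.$$
Form $U$ from $p_Y(x)$. Changing to the measure under which $Y$ has the reference law and is independent of $x$, (3) gives $\mathbb Ee^{U-\iota}\le e^k$. By (F1), $\|U\|_k\le\|\iota_+\|_k+2k$. The claim follows from $\mathbb Ep_Y(x)^2=(4e\|U\|_k/k)^k$ and $M\ge(D/k)^k$. ∎

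### C.2 The Information–Sample Law

*Proof of Theorem 3.* Modify the learner in two ways. It sets all $g_i=0$ in a round that would be inadmissible, and it halts before its cost exceeds $\varepsilon$. Neither change affects the run on the event in the theorem.

Consider a round with information $I$, and set $\eta=\gamma+(I+3k)/D$. The likelihood ratio of $V_\eta$ is $1+y\,\mathbb E[\chi_S\mid Z,\sqrt\eta\,x+\xi]$. Since $|\sqrt{1+a}-1|\le|a|$, its squared Hellinger distance is at most $v_S(\eta)$. If $\eta\le1$, Proposition 2 and Lemma 12 give
$$\operatorname{avg}_SH^2(\mu_S^O,\mu_0^O)\le\frac{\pi^2}4B\,\frac{2\kappa}\eta\,(22\eta)^k\le110\,\kappa B\,(22\eta)^{k-1}.$$
If $\eta>1$, the final bound holds because $H^2\le2$. Also $22\eta\le66(\gamma+(k+I)/D)$.

The law of the transcript under $\mu_0$ does not depend on $S$. It follows that
$$\operatorname{avg}_S\mathbb E_0\sum_th_t^2\le110\,\varepsilon.$$
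Under $\mu_0$ the average success probability is at most $1/M$. For the correlation criterion it is at most $1/(\rho^2M)$, by Parseval's identity. Average Lemma 11 over $S$ with $u=(110\varepsilon)^{2/3}$. If $u>1$, the claim is trivial. ∎

### C.3 The Small-Sample Law

**Lemma 13.** For one round of a clipped learner,
$$\operatorname{avg}_SH^2(\mu_S^O,\mu_0^O)\le B\Big(14\operatorname{avg}_Sv_S(4/D)+\frac{2e^{12}}{\sqrt M}\Big).$$

Theorem 6 follows from this, Lemma 12 and Lemma 11, by halting and averaging as in Section C.2.

*Proof.* Fix $S$, and write $\chi=\chi_S$ and $v=v_S(4/D)$. Let $\mu_\theta$ have density $1+\theta y\chi$ relative to $\mu_0$. Put $a=g(Z,y)x^\top$. Its Frobenius norm is at most $1$ and depends only on $(Z,y)$.

Split $\Xi=\Xi_1+\Xi_2$ into independent Gaussian matrices with entries of variance $1/2$. For one example define
$$V=(Z,y,a+\Xi_1),\quad V'=(V,a-\Xi_2),\quad m=\mathbb E_0[\chi\mid V],\quad m'=\mathbb E_0[\chi\mid V'].$$
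Given $(Z,y)$, the view $V'$ is a Gaussian observation of $x$ with signal-to-noise ratio $4\|g\|^2\le4/D$. Hence $\mathbb E_0m^2\le\mathbb E_0m'^2\le v$. Set
$$u_S=\mathbb E\big|\mathbb E_0[ym\mid\Xi_1]\big|.$$

**Step 1: a derivative bound.** We claim that for every function $F(O)$ with $|F|\le1$,
$$\Big|\frac d{d\theta}\mathbb E_\theta F\Big|\le\sqrt{\frac{Bv}{1-\theta}}\,\sqrt{\mathbb E_\theta F^2}+\beta,\qquad\beta=B(u_S+3v).\tag{4}$$

Argue as for (2), conditioning also on $\Xi_2$. The derivative equals $\mathbb E_\theta[F\sum_i\omega_i]$, where $\omega=ym/(1+\theta ym)$ is evaluated on each example. Given $\Xi_1$, the $\omega_i$ are independent with a common mean $b(\Xi_1)$. Moreover,
$$\mathbb E_\theta\omega^2=\mathbb E_0\frac{m^2}{1+\theta ym}\le\frac v{1-\theta}.$$
Cauchy–Schwarz applied to $\sum_i(\omega_i-b)$ gives the first term of (4).

What remains is $B\,\mathbb E_\theta[Fb]$. The function $\phi=\mathbb E_\theta[F\mid\Xi_1,\Xi_2]$ depends only on $\Xi$, and $|\phi|\le1$. In terms of a single example,
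$$\mathbb E_\theta[Fb]=\mathbb E_\theta[\phi\,\omega]=\mathbb E_0[\phi\,ym]+\theta\,\mathbb E_0\Big[\frac{\phi\,(\chi-m)\,m}{1+\theta ym}\Big].$$
The first summand is at most $u_S$ in magnitude.

For the second, note that $\Xi$ is a function of $V'$. Put $\sigma^2=\mathbb E_0[m'^2\mid V]-m^2$. Since also $\mathbb E_0[|\chi-m|\mid V]=1-m^2$, we have
$$\big|\mathbb E_0[\phi(\chi-m)\mid V]\big|=\big|\mathbb E_0[\phi(m'-m)\mid V]\big|\le\min(\sigma,\,1-m^2).$$
Multiply this by $|m|/(1-\theta|m|)$. When $|m|\le1/2$, the product is at most $2|m|\sigma\le m^2+\sigma^2$. Otherwise it is at most $|m|(1+|m|)\le3m^2$. The second summand is thus at most $3\mathbb E_0m'^2\le3v$ in magnitude. This proves (4).

**Step 2: from (4) to Hellinger distance.** Let $p,q$ be the densities of $O$ at $\theta=1,0$. Take $F=(p-q)/(p+q)$, and put
$$T=\mathbb E_1F-\mathbb E_0F=\int\frac{(p-q)^2}{p+q}.$$
Then $H^2(p,q)\le T$ and $\mathbb E_0F^2\le T$. Let $A=2\sqrt{Bv}$ and $s^2=\sup_\theta\mathbb E_\theta F^2$. Integrating (4) for $F$ and for $F^2$ gives
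$$T\le As+\beta,\qquad s^2\le T+As+\beta.$$
Hence $s^2\le4A^2+4\beta$, and
$$T\le A^2+s^2/4+\beta\le2A^2+2\beta=B(14v+2u_S).$$

**Step 3: averaging $u_S$.** Work under $\mu_0$. Let $x'$ be an independent copy of $x$ given $Z$, let $a'=g(Z,y)x'^\top$, and let $\mathbb E'$ average over $x'$ only. Bayes' rule gives $m=\mathbb E'[\chi(x')L]$, where
$$L=\frac{e^{2\langle a',a+\Xi_1\rangle}}{\mathbb E'e^{2\langle a',a+\Xi_1\rangle}}\le e^{2\langle a'-\mathbb E'a',\,a+\Xi_1\rangle}$$
by Jensen's inequality. Since $\|a'-\mathbb E'a'\|\le2$ and $\|a\|\le1$, integrating over $\Xi_1$ gives $\mathbb EL^2\le e^{8+16}$.

Now $\mathbb E_0[ym\mid\Xi_1]=\mathbb E[\chi_S(x')\,yL\mid\Xi_1]$. Here $L$ does not depend on $S$, and $x'$ is uniform and independent of $\Xi_1$. Bessel's inequality gives $\sum_Su_S^2\le\mathbb EL^2\le e^{24}$. Hence $\operatorname{avg}_Su_S\le e^{12}/\sqrt M$. ∎

## Appendix D. Upper Bounds

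Constants in this appendix may depend on $k$.

### D.1 Two Lemmas

The first lemma is the Walsh-coefficient estimate of [4], for a general smooth function.

**Lemma 14.** Let $\varphi$ and all its derivatives be bounded. Let $u=s^{-1/2}\sum_{d\in U}x_d$ with $|U|=s$, and let $|T|=j$ be fixed. Then $\mathbb E[\chi_T\varphi(u)]=0$ unless $T\subseteq U$. If $T\subseteq U$, then as $s\to\infty$,
$$\mathbb E[\chi_T\varphi(u)]=s^{-j/2}\big(\mathbb E\varphi^{(j)}(\mathcal N)+o(1)\big).$$

*Proof.* The first claim follows from independence. For $\tau$ uniform on $[-1,1]$, we have $\mathbb E[x_d\varphi(t+hx_d)]=h\,\mathbb E\varphi'(t+h\tau)$. Apply this with $h=s^{-1/2}$ to each $d\in T$, and then use the central limit theorem. ∎

**Lemma 15.** Let $q(Z)\in[-1,1]^P$, with $P\le\min(N/D,D^k)$. Suppose that $\max_p|\mathbb E[\chi_Sx_dq_p]|$ is at least $\lambda$ for $d\in S$ and at most $\lambda/4$ for $d\notin S$. If $N\lambda^2\ge C\log D$, then one clipped round with errors $\delta_i=y_iq(Z_i)$ is admissible and reveals $S$, with probability $1-o(1)$.

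*Proof.* Take $B=N$ and $\Sigma=2N\,\mathbb E[qq^\top]+DP\,\mathrm{Id}$, which does not depend on $S$. Then $\|g_i\|^2\le1/D$ and $\sum_i\mathbb Eg_ig_i^\top\preceq\frac12\mathrm{Id}$. By (F3), admissibility fails with probability at most $P(e/4)^{D/2}$.

Entry $(p,d)$ of $\Sigma^{1/2}G/N$ has mean $\mathbb E[\chi_Sx_dq_p]$. Since $\Sigma_{pp}\le3N$, its error is sub-Gaussian with variance proxy $4/N$. With probability $1-o(1)$, all errors are below $\lambda/4$. Output the columns that contain an entry of magnitude above $\lambda/2$. ∎

### D.2 The Phase Diagram

*Proof of Theorem 7.* Theorem 3 forces $N[66(1+k+I)/D]^{k-1}=\Omega(1)$. If $\alpha<k/2$, then $N/\sqrt M\to0$, and Theorem 6 forces $N[66(k+I)/D]^k=\Omega(1)$. These are the lower bounds.

For the upper bounds, divide $[D]$ into $r$ blocks of nearly equal size. A *pool* $U$ is a union of blocks. Its neuron computes $\tanh(Z_U+b)$, where
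$$Z_U=|U|^{-1/2}\sum_{d\in U}x_d+\epsilon_U$$
and the $\epsilon_U$ are independent standard normal variables. However many pools are used, $Z$ is a randomised function of the block sums. Hence
$$\mathcal I_k(Z)\le r\log(D+1).$$
The function $b\mapsto\mathbb E\tanh(\sqrt2\,\mathcal N+b)$ is bounded and nonconstant, so it is not a polynomial. Choose $b$ at which its $k$th derivative is nonzero. We apply Lemma 14 after averaging over $\epsilon_U$.

**Case $\alpha>k/2$.** Take $r=\max\{k,\lceil CD(\log D/N)^{1/(k-1)}\rceil\}$, and use all unions of $k-1$ blocks. With unit readout weights and loss $-yf$, the errors are $-yq_U$, where $q_U=\operatorname{sech}^2(Z_U+b)$.

If $d\in S$, then $\chi_Sx_d=\chi_{S\setminus d}$, and some pool contains $S\setminus d$. Its coefficient has magnitude $\Omega((r/D)^{(k-1)/2})$. If $d\notin S$, every coefficient is $O((r/D)^{(k+1)/2})$, and $r/D\to0$. Since $\alpha>k/2$,
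$$DP\le Dr^{k-1}=O\big(D+D^k\log D/N\big)=o(N).$$
Lemma 15 applies when $C$ is large. This proves the last two cases of (1).

**Case $\alpha<k/2$.** Take $r=\lceil CD(\log D/N)^{1/k}\rceil$, use all unions of $k$ blocks, and set $g=0$. The readout gradient $\mathbb E[y\tanh(Z_U+b)]$ has magnitude $\Omega((r/D)^{k/2})$ if $S\subseteq U$, and vanishes otherwise. By Hoeffding's inequality and a union bound, $N/2$ examples identify a pool $U\supseteq S$ with probability $1-o(1)$.

This pool has size $O(D/r)=O(r)$, because $r\ge\sqrt D$. In a second round use $Z=x_U+\epsilon$, which carries $O(r)$ nats. For each $k$-set $T\subseteq U$, the statistic $y\prod_{d\in T}Z_d$ has mean $\mathbf 1\{T=S\}$ and variance at most $2^k$. A median-of-means estimate finds $S$ from $O(\log D)$ examples. ∎

### D.3 Exposed Examples

*Proof of Proposition 5.* Take $B=\lfloor1/\gamma\rfloor$, $P=1$ and $g_i=\sqrt\gamma\,\mathbf 1\{y_i=1\}$. Every round is admissible.

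For nonempty $A$, we have $\mathbb E[\mathbf 1\{y=1\}\chi_A]=\frac12\mathbf 1\{A=S\}$. Expand $\prod_{d\in T}G_d$ for a $k$-set $T$. A term has nonzero mean only if $T=S$ and all its factors come from one example. Hence
$$\mathbb E\prod_{d\in T}G_d=\tfrac12B\gamma^{k/2}\,\mathbf 1\{T=S\}.$$
Each $G_d$ is centred and sub-Gaussian with variance proxy at most $2$, so the product has variance $O(1)$. Since $B\gamma\ge1/2$, median of means over $O(\gamma^{2-k}\log D)$ rounds finds $S$. ∎

## Appendix E. Other Measures of Complexity

### E.1 Shannon Information

*Proof of Corollary 8.* Let $A=W^\top(\mathrm{Id}+WW^\top)^{-1}W$, so that $0\preceq A\preceq\mathrm{Id}$, and let $Q=x^\top Ax$. Relative to $q=N(0,\mathrm{Id}+WW^\top)$, the log density ratio is at most
$$\tfrac12\log\det(\mathrm{Id}+WW^\top)+\tfrac12Q+\epsilon^\top(\mathrm{Id}+WW^\top)^{-1}Wx.$$
Given $x$, the last term is a centred normal variable of variance at most $Q$. It is therefore bounded by $Q/2+\mathcal N^2/2$.

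Gaussian linearisation and $\cosh t\le e^{t^2/2}$ give
$$\mathbb Ee^{Q/4}\le\det(\mathrm{Id}-A/2)^{-1/2}\le e^{\operatorname{tr}A/2}.$$
By (F1), $\|Q\|_k\le2\operatorname{tr}A+4k$. Since $\|\mathcal N^2\|_k\le k$,
$$\mathcal I_k(Z)\le\tfrac12\log\det(\mathrm{Id}+WW^\top)+2\operatorname{tr}A+5k.\tag{5}$$

The inequality $\log(1+t)\le\frac t{1+t}(1+\log(1+t))$ bounds the log-determinant by $(1+\log(1+\|W\|_{\rm op}^2))\operatorname{tr}A$. Independence of the coordinates, Pinsker's inequality and comparison with the best linear predictor give
$$I(x;Z)\ge\sum_dI(x_d;Z)\ge\tfrac12\sum_d\mathbb E\big(\mathbb E[x_d\mid Z]\big)^2\ge\tfrac12\operatorname{tr}A.$$
This proves the stated inequality, and hence the lower bounds. Every layer in Section D.2 has the required form, so the upper bounds also carry over. ∎

### E.2 Effective Width

*Proof of Corollary 9.*

**Lower bound.** Each vector $h(x)$ is within $\delta$, in $\ell_\infty$, of the radius-$2$ ball of a fixed subspace of $\mathbb R^P$ of dimension at most $R_t$. That ball has a $\delta$-net of size at most $(1+4/\delta)^{R_t}$. Rounding to the net and clipping to $[-1,1]^P$ gives a channel with
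$$\|Z-h(x)\|_\infty\le2\delta,\qquad\mathcal I_k(Z)\le R_t\log(1+4/\delta).$$

A learner in our model can simulate the observation with $Z$ in place of $h(x)$. On the same examples, the two Gaussian means differ by at most $2\Lambda\delta B_t$. The two runs can therefore be coupled to agree, except with probability at most $\Lambda\delta N=1/20$.

Each $g_i$ moves by at most $1/(10N\sqrt D)$. An admissible round thus stays admissible with parameters $(2\gamma+1/D,\,4\kappa)$. Theorem 3 completes the lower bound.

**Upper bound.** Let $L=k-1$. Take $r$ as in the case $\alpha>k/2$ of Section D.2, and choose the blocks at random. Since $r\to\infty$, the elements of $S$ lie in distinct blocks with probability $1-o(1)$. Let $u_j$ be the normalised sum of block $j$, and define
$$\varphi_0(u)=u,\qquad\varphi_\ell=\tanh(\varphi_{\ell-1}+1),\qquad\psi_\ell=1-\varphi_\ell^2.$$

Layer $\ell$ has a reference neuron $n_{\ell,j}$ for each $j\in[r]$, and a copy $c_{\ell,J}$ for each tuple $J=(j_\ell,\dots,j_L)$. In layer $1$ their pre-activations are $u_j+1$ and $u_{j_1}+1$. For $\ell\ge2$ they are, respectively,
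$$n_{\ell-1,j}+1\qquad\text{and}\qquad n_{\ell-1,j_\ell}+1+\sum_{j\in[r]}\big(c_{\ell-1,(j,J)}-n_{\ell-1,j}\big).$$
The output is the sum of the copies in layer $L$.

By induction, every difference in the displayed sum vanishes. Layer $\ell$ therefore has only the $r$ activities $\varphi_\ell(u_j)$. Each copy has a unique path to the output, with unit weights. The derivative of the output with respect to the pre-activation of $c_{1,J}$ is thus
$$q_J=\prod_{\ell=1}^L\psi_\ell(u_{j_\ell}).$$

We have $\mathbb E\psi_\ell'(\mathcal N)<0$ for every $\ell$. For $\ell\ge2$, this holds because $\psi_\ell'<0$ everywhere. For $\ell=1$, with $\phi$ the normal density, the expectation equals
$$\int_0^\infty(\operatorname{sech}^2)'(t)\,[\phi(t-1)-\phi(t+1)]\,dt<0.$$

Use only the gradients of tuples with distinct entries. The Walsh coefficients of $q_J$ then factor over the blocks. By Lemma 14, each $d\in S$ has a coefficient of magnitude $\Omega((r/D)^{(k-1)/2})$, and every coefficient for $d\notin S$ is $O((r/D)^{(k+1)/2})$. There are at most $r^{k-1}$ tuples, so Lemma 15 applies as before. The depth is fixed, the weights are bounded and the widths are polynomial, so $\Lambda$ is polynomial in $D$. ∎

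### E.3 Exact Gradients

*Proof of Corollary 10.* Let the rows of $U$ be an orthonormal basis of the row space of $W_t$, and put $\Pi=U^\top U$. Take
$$Z=U\tilde x/s=Ux/s+U\zeta.$$
This determines the whole forward pass. By (5), $\mathcal I_k(Z)=O_{k,s}(1+\operatorname{rank}W_t)$.

Let the columns of $E$ be an orthonormal basis of the column space of $\Delta$, and let $g_i$ be the $i$th row of $E/s$. If all leverages are at most $\lambda$, the round is admissible with $\gamma=\lambda/s^2$ and $\kappa=\max(1,s^{-2})$.

Stack the examples as the rows of $\tilde X=X+s\mathsf Z$, where $\mathsf Z$ has rows $\zeta_i^\top$. The exact gradient is $\Delta^\top EE^\top\tilde X$, and
$$E^\top\tilde X=E^\top\tilde X\Pi+s\Big(\sum_ig_ix_i^\top+E^\top\mathsf Z\Big)(\mathrm{Id}-\Pi).$$
The first term is a function of the pairs $(Z_i,y_i)$. Given these pairs and $X$, the matrix $E^\top\mathsf Z(\mathrm{Id}-\Pi)$ has the law of $\Xi(\mathrm{Id}-\Pi)$. The exact gradient can therefore be simulated from $O$, and Theorem 3 applies. ∎
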